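\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\allowdisplaybreaks

\begin{document}

\title{Limits of Timely Distributed Computation over a Fast Link: A Two-Thirds Law for In-Order Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how fresh the output of a computation unit with $n$ straggling workers can be when sampling, coding and scheduling are optimized jointly. We let $n$ grow with a link that is fast compared with the computation. Computation times scale with task size and follow an arbitrary i.i.d.~law bounded away from zero. Our main results concern causal \emph{in-order} policies, in which each worker gets at most one task per update and never returns to an older update. For every such law, we give a one-dimensional formula for their minimum average age that is asymptotically correct to within $1\%$. Processing one update at a time with the latency-optimal MDS code is within a factor $18/17$ of this minimum, and the factor cannot be lowered below $75/71$. Under a hazard rate condition that covers shifted exponential and Pareto times, this scheme is asymptotically optimal among in-order policies if and only if its code rate is at most $2/3$. When workers may compute any number of tasks in any order, we find the exact asymptotic minimum age under a condition on the spread of worker speeds.
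\end{abstract}

\section{Introduction}

The age of information measures the staleness of the data held by a monitor \cite{Kaul12,Yates21}. Small delay need not give small age, and even a single server may benefit from waiting between updates \cite{Sun17}. When each update requires a large computation, the server is a cluster of workers whose slowest members, the stragglers, determine the delay. Maximum distance separable (MDS) codes reduce this delay. The best code rate and task sizes for a single job are found in \cite{Lee18,Reisizadeh17}, and the partial work of stragglers is exploited in \cite{Ozfatura19,Mallick19}.

Buyukates and Ulukus \cite{Buyukates19} joined these two subjects. They computed the age of uncoded, repetition coded, MDS coded and multi-message MDS (MM-MDS) coded schemes under shifted exponential computation times. They also showed that, with many workers, the code parameter that minimizes the computation time minimizes the age. Each of their schemes processes one update at a time, although workers that finish early could start on a newer update. This leaves two questions. What is the smallest age that the workers can deliver? Does the agreement between age and latency survive when the schedule is optimized too?

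Overlapping jobs appear in the $(n,k)$ fork-join queue \cite{Joshi12}. Delay lower bounds for partial fork-join systems are proved in \cite{Zubeldia19}, and coded computation with deadlines is studied in \cite{Yang19}. Closer to our questions, \cite{Chiariotti23} analyzes the peak age of coded packets sent over parallel queues under given preemption rules. For multi-packet updates on parallel erasure channels, \cite{Banerjee26} bounds the age of all causal policies and comes within a factor $2$ of the optimum. We are not aware of an earlier converse for the age of coded computation.

In this work, we keep the computation unit (CU) of \cite{Buyukates19} and take the link to be fast, so that computation determines the age. The runtime distribution $F$ is arbitrary apart from a positive lower bound. The main class of policies gives each worker at most one task per update and never sends a worker back to an older update. We call these policies in-order. They may wait, drop, preempt, overlap updates, split the workers into groups, and adapt every task size to the past. For large $n$, we prove the following.
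\begin{itemize}
\item The minimum in-order age is within $1\%$ of $A/n$ (Theorem~\ref{thm:main}), where
\begin{align}
A=\min_{\theta}\frac{\theta+\frac12\int_0^\theta \min\{1,3(1-F(x))\}\,dx}{F(\theta)}. \label{eq:A}
\end{align}
\item The one-at-a-time MDS scheme with the latency-optimal rate $\alpha^*$ is within a factor $18/17$ of this minimum for every $F$. The worst case factor lies between $1.056$ and $1.059$ (Theorem~\ref{thm:universal}).
\item Under a hazard rate condition, that scheme is asymptotically optimal among in-order policies exactly when $\alpha^*\le 2/3$ (Theorem~\ref{thm:law}). For shifted exponential times with shift $c$ and rate $\mu$, this means $\mu c\le 2-\log 3$.
\item Without the order restriction, the scheme is still within a factor $6/5$ (Theorem~\ref{thm:sm}). If the number of tasks per worker is unrestricted as well, we find the exact limit for a class of distributions that includes all shifted exponentials with $\mu c\ge0.1$ (Theorem~\ref{thm:mm}).
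\end{itemize}

The main converse follows the slowest third of the workers from one update to the next. This reduces the adaptive $n$-worker system to a scalar queue, whose age we bound by completing a square.

\section{System Model and Age Metric}\label{sec:model}

A source sends updates to a CU made of a master and $n$ workers. The job for each update is a fixed linear operation. The link carries one packet at a time and has exponential delays of rate $\lambda=\lambda_n$. The source may wait or replace the packet in transit. By memorylessness, the arrival instants at the CU can be taken to be a subset of a rate $\lambda$ Poisson process that is independent of the computation times. We assume throughout that
\begin{align}
\lambda/n\to\infty \qquad\text{and}\qquad \log\lambda=o(n). \label{eq:link}
\end{align}
Our schemes use only the first condition, and our converses use only the second. All other communication, as well as encoding and decoding, is instantaneous.

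\emph{From now on, we measure time in units of $1/n$ and task sizes in units of $1/n$ of a job.} Thus, the link rate becomes $\lambda/n$, and ages must be divided by $n$ to recover the original units. We use the mother runtime model of \cite{Lee18,Buyukates19}: a task of size $w$ for update $j$ needs $wX_{ij}$ units of service at worker $i$. The $X_{ij}$ are i.i.d.~copies of a finite random variable $X\ge c>0$, whose distribution $F$ does not depend on $n$. We write $\bar F=1-F$ and $X_{ij}=F^{-1}(U_{ij})$, with $U_{ij}$ i.i.d.~uniform on $(0,1)$.

Each task involves a single update. A worker serves one task at a time and returns its result on completion. Nothing is observed about $X_{ij}$ except through completions. An update can be decoded only when the sizes of its returned tasks add up to at least $n$. With an MDS code over finely divided subpackets, this is also sufficient. We ignore the rounding of task sizes.

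A \emph{policy} decides when to sample, which tasks to create, and when to start, pause, resume or abort them. It is causal and may be randomized. We use three nested classes:
\begin{itemize}
\item \emph{Multi-message} policies have no further restriction. As in \cite{Buyukates19,Ozfatura19}, all tasks of worker $i$ for update $j$ share the same $X_{ij}$.
\item \emph{Single-message} policies give each worker at most one task per update.
\item \emph{In-order} policies are single-message policies in which no worker serves an update after starting one that arrived later.
\end{itemize}
The uncoded, repetition coded and MDS coded schemes of \cite{Buyukates19} are in-order, and so is the $(n,k)$ fork-join queue.

The age at time $t$ is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the freshest decoded update. The system starts empty, with $u(0)=0$. The average age of a policy is
\begin{align}
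\Delta=\limsup_{t\to\infty}\frac1t\,E\int_0^t\Delta(s)\,ds .
\end{align}
Its infima over the three classes are $\Delta^*_{mm}\le\Delta^*_{sm}\le\Delta^*_{in}$. All $o(1)$ terms refer to $n\to\infty$ with $F$ fixed.

\section{Age Limits of Task Distribution Policies}\label{sec:limits}

For $0<p\le1$, let $Z_p=p^{-1}\mathbf 1\{U>1-p\}$, where $X=F^{-1}(U)$. This weight selects the slowest fraction $p$ of the workers. Define
\begin{align}
\phi_p(\theta)=E[Z_p\min\{X,\theta\}]=\int_0^\theta\min\{1,\bar F(x)/p\}\,dx, \label{eq:phi}
\end{align}
and, with $\theta$ ranging over the values for which $F(\theta)>0$,
\begin{align}
S=\min_\theta\frac{\theta}{F(\theta)},\qquad S_p=\inf_\theta\frac{\phi_p(\theta)}{F(\theta)},\qquad A=\min_\theta\frac{\theta+\phi_{1/3}(\theta)/2}{F(\theta)}. \label{eq:constants}
\end{align}
The two minima exist because the ratios are lower semicontinuous and tend to infinity with $\theta$. The constant $S$ is the large $n$ latency of the best MDS code. We let $\theta^*$ attain $S$ and call $\alpha^*=F(\theta^*)$ the latency-optimal rate.

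Since $F(x)\le x/S$ and $\theta\ge SF(\theta)$, we have
\begin{align}
\phi_p(\theta)\ge S\int_0^{F(\theta)}\min\Big\{1,\frac{1-u}{p}\Big\}du\ge SF(\theta)\Big(1-\frac p2\Big),
\end{align}
where the last step uses that the integrand is nonincreasing. Therefore,
\begin{align}
\Big(1-\frac p2\Big)S\le S_p\le S,\qquad \frac{17}{12}S\le S+\frac12S_{1/3}\le A\le\frac32S. \label{eq:basic}
\end{align}

\subsection{Sequential and Overlapped MDS Coded Schemes}

Fix $\theta$, a period $\tau>0$ and an overlap ratio $\omega\ge0$. The source sends fresh packets back to back. Every $\tau$ time units, the master admits the newest packet and sets its deadline $L=(1+\omega)\tau$ units later. A worker starts an admitted update as soon as it is free of the preceding one. If $R$ time units then remain until the deadline, it gets an MDS coded task of size $R/\theta$. Unfinished tasks are aborted at the deadline.

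This \emph{overlapped scheme} combines fork-join service \cite{Joshi12} with task sizes proportional to the available time \cite{Reisizadeh17}. To describe its age, let
\begin{align}
\Gamma(v)=\int_0^v\Big(P\{X<\theta(1-u)\}-\frac23\Big)du,\qquad \gamma=\min_{\frac{\omega}{1+\omega}\le v\le\omega}\Gamma(v). \label{eq:Gamma}
\end{align}

\begin{lemma}\label{lem:scheme}
If $\gamma\ge0$, then the overlapped scheme gives
\begin{align}
\Delta^*_{in}\le\frac32\,(1-\gamma)\frac{\theta}{F(\theta)}+o(1). \label{eq:scheme}
\end{align}
\end{lemma}

\begin{Proof}
Run the scheme in frames of $K$ updates, starting each frame at the last deadline of the previous one. For a given worker, let $R_j\in[\tau,L]$ be the time available for the $j$th update of a frame. Then $R_1=L$ and
\begin{align}
R_{j+1}=\tau+\min\{\omega\tau,\;R_j(1-X_j/\theta)^+\}.
\end{align}
Since $X_j$ is independent of $R_j$,
\begin{align}
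E[R_{j+1}\mid R_j]=\tau+\frac23\omega\tau+R_j\,\Gamma\Big(\frac{\omega\tau}{R_j}\Big)\ge\tau\Big(1+\frac{2\omega}3\Big)+\gamma R_j. \label{eq:drift}
\end{align}
Note that $\gamma\le1/3$, and put $\bar R=\tau(1+2\omega/3)/(1-\gamma)$. Taking $j=1$ in (\ref{eq:drift}) and using $R_2\le L$ gives $L\ge\bar R$. By induction, $E[R_j]\ge\bar R$ for all $j$.

Choose $\tau$ so that $\bar R$ is slightly larger than $\theta/F(\theta)$. The sizes returned for update $j$ are bounded and independent across workers, with mean $E[R_j]F(\theta)/\theta>1$. Hence, all $K$ updates meet their deadlines with probability $1-o(1)$.

Fix $0<\delta<\tau$. With probability $1-o(1)$, two packets arrive in the $\delta$ time units before each admission, so that each admitted packet is new and has age at most $\delta$. Call a frame successful if this happens and all its deadlines are met. Frames fail independently with probability $o(1)$, so failures add $o(1)$ to the average age. In a successful frame that follows another one, the average age is at most $\delta+L+\tau/2+O(1/K)$. Finally, $L+\tau/2=\frac32(1-\gamma)\bar R$. Let $K\to\infty$, $\delta\to0$ and $\bar R\downarrow\theta/F(\theta)$.
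\end{Proof}

For $\omega=0$ and $\theta=\theta^*$, all tasks have equal size and the CU processes one update at a time with an $(n,k)$-MDS code of rate $k/n$ approaching $\alpha^*$. We call this the \emph{sequential scheme}. It is the MDS coded scheme of \cite{Buyukates19} run with a fixed deadline, and its limiting age is $3S/2$.

\subsection{Resources Consumed by a Single Update}

Let $M=3S$. Consider an update that is decoded $L\le M$ time units after its arrival under a single-message policy. Let $I$ be the set of workers that start it before it is decoded. For $i\in I$, let $\sigma_i$ be the starting time, measured from the arrival, and let $a_i$ be the service given up to the decoding time. With $\langle f_i\rangle=\frac1n\sum_{i\in I}f_i$, define
\begin{align}
\beta=\langle L-\sigma_i\rangle,\qquad \kappa=\min_{x\ge0}\big\langle x-\sigma_i+3(\sigma_i+a_i-x)^+\big\rangle. \label{eq:betakappa}
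\end{align}
The form of $\kappa$ is borrowed from the variational formula for conditional value-at-risk \cite{Rockafellar00}.

Fix $0<\epsilon<1$. We call an update \emph{typical} if it is not decoded within $M$ time units, or if
\begin{align}
&\beta\ge(1-\epsilon)S,\qquad \kappa\ge(1-\epsilon)S_{1/3},\qquad \beta+\kappa/2\ge(1-\epsilon)A, \label{eq:typ1}\\
&\langle Z_{p,i}\,a_i\rangle\ge(1-\epsilon)S_p\quad\text{for } p\in\{1/2,1\}. \label{eq:typ2}
\end{align}
Here, $Z_{p,i}$ is the weight $Z_p$ of worker $i$ for this update. The next lemma shows that adaptivity cannot avoid these costs.

\begin{lemma}\label{lem:typical}
There is an $\eta=\eta(F,\epsilon)>0$ such that, for all large $n$ and all single-message policies, each update is typical with probability at least $1-e^{-\eta n}$, conditionally on the Poisson process of the link.
\end{lemma}

\begin{Proof}
Choose a small $\delta>0$ such that $M/\delta$ is an integer. Fix multiples $\bar L$ and $x$ of $\delta$ in $[0,M]$, and put
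\begin{align}
h_1=\bar L-\sigma,\qquad h_2=x-\sigma+3(\sigma+a-x)^+.
\end{align}
Let $(h,B)$ be one of the pairs
\begin{align}
(h_1,S),\quad (h_2,S_{1/3}),\quad (h_1+h_2/2,A),\quad (Z_{1/2}\,a,S_{1/2}),\quad (a,S_1).
\end{align}
Each cost $h=h(\sigma,a,U)$ is $3$-Lipschitz in $a$.

First consider a task with fixed start $\sigma$, size $w$ and service limit $b\le\bar L-\sigma$. It receives service $a=\min\{wX,b\}$. With $\theta=b/w$, we have $h_1\ge w\theta$ and $E[Z_pa]=w\phi_p(\theta)$. Moreover,
\begin{align}
E[h_2]\ge x-\sigma+E[Z_{1/3}(\sigma+a-x)]=w\phi_{1/3}(\theta).
\end{align}
By (\ref{eq:constants}), the variable
\begin{align}
Y(b)=Bw\mathbf 1\{wX\le b\}-h(\sigma,\min\{wX,b\},U)
\end{align}
has nonpositive mean. A task that finishes has $w\le M/c$, so $|Y(b)|\le C$ for a constant $C=C(F)$. Hoeffding's lemma \cite{Hoeffding63} gives
\begin{align}
E[e^{sY(b)}]\le e^{s^2C^2/2},\qquad s>0. \label{eq:hoeffding}
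\end{align}

Now consider the adaptive policy. Condition on all randomness except the variables $U_1,\dots,U_n$ of this update. Follow the system until the update is decoded or $\bar L$ time units have passed. Divide the service of task $i$ into pieces that end at the service levels $\min\{r\delta,\bar L-\sigma_i\}$, $r=1,2,\dots$. Whenever a task enters a piece, reveal whether it would finish within that piece and, if so, reveal $U_i$. Ties are broken by the worker index.

The revealed information determines the evolution of the system until some task next enters a piece. Hence, it determines which task does so, along with its start and size if it is new. It follows that the $U_i$ remain independent given the revealed information, each conditioned only on what was revealed about it. There are at most $nM/\delta$ steps.

Before worker $i$ starts, set $v_i=e^{s^2C^2/2}$. Afterwards, let $v_i$ be the maximum of the conditional expectation of $e^{sY_i(b)}$ over the piece endpoints $b$ at or beyond the end of the last piece entered. At each step, only one $v_i$ changes. The choice of $b$ matters only in the single outcome in which the task does not finish. Thus, the conditional mean of the new $v_i$ equals the conditional mean of $e^{sY_i(b)}$ for one fixed admissible $b$. This is at most the old $v_i$, by definition or, for a new task, by (\ref{eq:hoeffding}). Therefore, $\prod_iv_i$ is a supermartingale.

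Let $b_i$ be the end of the last piece entered by task $i\in I$. When the process stops, $\prod_iv_i$ is at least the conditional expectation of $\exp(s\sum_{i\in I}Y_i(b_i))$. Markov's inequality with $s=\delta/C^2$ gives
\begin{align}
P\{\langle Y_i(b_i)\rangle>\delta\}\le e^{-n\delta^2/(2C^2)}. \label{eq:tail}
\end{align}
Completing the last piece adds at most $\delta$ to $a_i$ and cannot reduce the returned size. If the update is decoded by $\bar L$, the returned sizes total at least $n$. Outside the event in (\ref{eq:tail}), we then have $\langle h(\sigma_i,a_i,U_i)\rangle\ge B-4\delta$.

Take a union bound over the finitely many choices of $\bar L$, $x$ and $(h,B)$. The minimum in (\ref{eq:betakappa}) is attained in $[0,M]$. Rounding $L$ and the minimizing $x$ up to the grid changes each cost by at most $2\delta$. Since $B\ge S/2$, any $\delta\le\epsilon S/12$ yields (\ref{eq:typ1}) and (\ref{eq:typ2}).
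\end{Proof}

\subsection{In-Order Policies}

We first reduce the age to a finite sum. This step applies to every policy. Let $D(v)$ be the first time at which an update that arrived at or after $v$ is decoded, and let $\Psi(v)=\min\{M,D(v)-v\}$. If $0<v<s<v+\Psi(v)$, then $\Delta(s)\ge s-v$. Integrating over such pairs gives
\begin{align}
\int_0^t\Delta(s)\,ds\ge\int_0^{t-M}\Psi(v)\,dv. \label{eq:forward}
\end{align}

Consider a window $[g_0,g_0+T]$ with $T>M$. List the updates that arrive in it and are decoded within $M$ time units. Remove an update if a later one on the list is decoded no later. Let the remaining updates arrive at $g_1<\dots<g_N$ and have latencies $L_1,\dots,L_N$. Their decoding times $g_j+L_j$ are increasing. With $G_j=g_j-g_{j-1}$, put
\begin{align}
Q=\sum_{j=1}^N\int_0^{G_j}\min\{M,L_j+y\}\,dy+M(g_0+T-g_N). \label{eq:Q}
\end{align}
Updates arriving after the window affect $\Psi$ only during its last $M$ time units, so the integral of $\Psi$ over the window is at least $Q-M^2$.

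Consequently, a class of policies has minimum age at least $B-o(1)$ if, for each fixed $T$,
\begin{align}
Q\ge BT-O(1) \label{eq:goal}
\end{align}
holds with probability $1-o(1)$, uniformly over windows and policies. Here, the $O(1)$ term must not depend on $T$ or $n$. To see this, sum (\ref{eq:goal}) over consecutive windows in (\ref{eq:forward}), and let $n\to\infty$ and then $T\to\infty$. By Lemma~\ref{lem:typical} and (\ref{eq:link}), under a single-message policy, a window contains an atypical update with probability at most $(\lambda T/n)e^{-\eta n}=o(1)$.

The next lemma is deterministic. In its application, $m_j$ measures how long earlier updates keep the average worker from starting update $j$.

\begin{lemma}\label{lem:queue}
Let $0<B\le3S/2$ and $0<k_-\le k_+\le\min\{2k_-,S\}$. Suppose that $m_j\ge0$ and $k_j\in[k_-,k_+]$ satisfy
\begin{align}
L_j&\ge m_j+B-k_j/2, &&1\le j\le N, \label{eq:q1}\\
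3m_j&\ge m_{j-1}+k_{j-1}-G_j, &&2\le j\le N. \label{eq:q2}
\end{align}
Then $Q\ge BT-\frac9{64}(k_+-k_-)^2N-M^2$.
\end{lemma}

\begin{Proof}
The case $N=0$ is clear. Otherwise, replace the $m_j$ by the smallest nonnegative solution of (\ref{eq:q2}), namely $m_1=0$ and $m_j=(H_{j-1}-G_j)^+/3$, where $H_j=m_j+k_j$. This preserves (\ref{eq:q1}), and by induction $m_j\le k_+/2$. For $j\ge2$, put
\begin{align}
x_j=\min\{G_j,H_{j-1}\}=H_{j-1}-3m_j.
\end{align}
For $y\le x_j$, we have $m_j+B-k_j/2+y\le B+H_{j-1}\le M$. For $x_j<y\le G_j$, we have $y>H_{j-1}\ge k_-\ge k_j/2$, and so $L_j+y\ge B$. Therefore,
\begin{align}
\int_0^{G_j}\big(\min\{M,L_j+y\}-B\big)dy\ge x_j\Big(m_j-\frac{k_j}2+\frac{x_j}2\Big)=\frac{x_j}2(H_{j-1}-H_j). \label{eq:step}
\end{align}
Let $\bar k=(k_-+k_+)/2$, $e_j=3\bar k/2-H_j$ and $d_j=e_j-e_{j-1}$. Then $x_j=d_j+2e_j+3(k_j-\bar k)$, and the right side of (\ref{eq:step}) equals
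\begin{align}
\frac{e_j^2-e_{j-1}^2}2+d_j^2+\frac32(k_j-\bar k)d_j\ge\frac{e_j^2-e_{j-1}^2}2-\frac9{16}(k_j-\bar k)^2.
\end{align}
Sum over $j\ge2$, and use $|e_1|\le M/2$ and $|k_j-\bar k|\le(k_+-k_-)/2$. For $j=1$, the left side of (\ref{eq:step}) is at least $-B^2/2\ge-M^2/8$. The last term of (\ref{eq:Q}) is at least $B(g_0+T-g_N)$. Adding these bounds proves the lemma.
\end{Proof}

We can now locate the minimum in-order age for every runtime distribution in our model.

\begin{theorem}\label{thm:main}
Under (\ref{eq:link}), for every $F$ with $X\ge c>0$,
\begin{align}
\max\Big\{S+\frac12S_{1/3},\;\frac{191}{192}A\Big\}-o(1)\le\Delta^*_{in}\le\min\Big\{\frac32S,\;1.01A\Big\}+o(1). \label{eq:main}
\end{align}
\end{theorem}

\begin{Proof}
We start with the lower bounds. Fix an in-order policy and a window in which all updates are typical. Add the index $j$ to the quantities in (\ref{eq:betakappa}). For each worker $i$, put $s_{i1}=0$ and
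\begin{align}
f_{ij}=\begin{cases}\sigma_{ij}+a_{ij},&i\in I_j,\\ s_{ij},&i\notin I_j,\end{cases}\qquad s_{i,j+1}=(f_{ij}-G_{j+1})^+.
\end{align}
If $s_{ij}>0$, then $g_j+s_{ij}=g_l+\sigma_{il}+a_{il}$ for some $l<j$ with $i\in I_l$. This time is at most $g_l+L_l\le g_j+L_j$, so $s_{ij}\le L_j$. Also, worker $i$ does not leave update $l$ for good before this time. Since the policy is in-order, $s_{ij}\le\sigma_{ij}$ for $i\in I_j$.

Let $m_j=\frac1n\sum_{i=1}^ns_{ij}$. Then
\begin{align}
L_j-m_j&=\frac1n\sum_{i=1}^n(L_j-s_{ij})\ge\beta_j, \label{eq:r1}\\
G_{j+1}-m_j+3m_{j+1}&=\frac1n\sum_{i=1}^n\big[G_{j+1}-s_{ij}+3(f_{ij}-G_{j+1})^+\big]\ge\kappa_j. \label{eq:r2}
\end{align}
In both sums, we dropped the nonnegative terms with $i\notin I_j$ and replaced $s_{ij}$ by $\sigma_{ij}$ in the others.

Apply Lemma~\ref{lem:queue} with $B=(1-\epsilon)(S+S_{1/3}/2)$ and $k_j=k_-=k_+=(1-\epsilon)S_{1/3}$. Its hypotheses follow from (\ref{eq:typ1}), (\ref{eq:r1}) and (\ref{eq:r2}). We obtain $Q\ge BT-M^2$, which gives the first lower bound as $\epsilon\to0$.

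Next, take $B=(1-\epsilon)A$ and $k_j=\min\{\kappa_j,2B/3\}$. By (\ref{eq:basic}) and (\ref{eq:typ1}), we have $\kappa_j\ge5B/9$ and
\begin{align}
\beta_j\ge\max\{B-\kappa_j/2,\;2B/3\}=B-k_j/2.
\end{align}
Thus, Lemma~\ref{lem:queue} applies with $k_-=5B/9$ and $k_+=2B/3$. By (\ref{eq:typ2}) with $p=1$, each listed update consumes total service at least $(1-\epsilon)nS/2\ge nB/3$. All of this service is given within $T+M$ time units, so $N\le3(T+M)/B$. Hence,
\begin{align}
Q\ge BT-\frac{B^2}{576}\cdot\frac{3(T+M)}{B}-M^2=\frac{191}{192}BT-O(1),
\end{align}
which gives the second lower bound.

The sequential scheme achieves $3S/2$. For the other upper bound, let $\theta$ attain $A$ and put $b=\theta/F(\theta)$. By (\ref{eq:basic}), $b+5S/12\le A\le3S/2$. This implies
\begin{align}
\theta\le b\le\frac{13}{12}S,\qquad \frac32b\le\frac{13}{12}A. \label{eq:b}
\end{align}
The integrand in (\ref{eq:Gamma}) is nonincreasing, so $\Gamma$ is concave. Let $\omega\in[0,1]$ be a maximizer of $\Gamma$. Then
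\begin{align}
\Gamma(\omega)=\frac1\theta\int_0^\theta\Big(\frac13-\bar F(x)\Big)^+dx=\frac{\theta-\phi_{1/3}(\theta)}{3\theta},
\end{align}
and therefore $\frac32(1-\Gamma(\omega))b=A$.

With $\omega'=\omega/(1+\omega)$, we have $\gamma=\Gamma(\omega')\ge0$. Put $v=\sqrt{\omega\omega'}$, so that $\omega-\omega'=v^2$ and $(\omega+\omega')/2\ge v$. From $F(x)\le x/S$ and (\ref{eq:b}),
\begin{align}
\Gamma(\omega)-\gamma\le\int_{\omega'}^{\omega}\Big(\frac{13}{12}(1-u)-\frac23\Big)du\le\frac{v^2(5-13v)}{12}\le\frac{125}{13689},
\end{align}
where the maximum is at $v=10/39$. By Lemma~\ref{lem:scheme} and (\ref{eq:b}), the overlapped scheme achieves $A\big(1+\frac{13}{12}\cdot\frac{125}{13689}\big)<1.01A$.
\end{Proof}

\subsection{Out-of-Order Policies}

When workers may return to older updates, (\ref{eq:r1}) and (\ref{eq:r2}) can fail. We then bound the total progress that all updates in service can make at one instant.

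\begin{theorem}\label{thm:sm}
Under (\ref{eq:link}), for every $F$ with $X\ge c>0$,
\begin{align}
\Delta^*_{sm}\ge\frac12S+S_{1/2}-o(1)\ge\frac54S-o(1).
\end{align}
\end{theorem}

\begin{Proof}
Let $z_{ij}=2\cdot\mathbf 1\{U_{ij}>1/2\}/S_{1/2}$ and $L_0=S$. Define
\begin{align}
\zeta_m=E[\max\{z_{11},\dots,z_{1m}\}],\qquad P_0=\min_{m\ge1}\frac{m+1}{\zeta_m}. \label{eq:zeta}
\end{align}
Here, $\zeta_m=2(1-2^{-m})/S_{1/2}$, so $P_0=2S_{1/2}$ and $L_0\le P_0\le M$.

With probability $1-o(1)$, every nonempty set $J$ of updates arriving in a given window satisfies
\begin{align}
\frac1n\sum_{i=1}^n\max_{j\in J}z_{ij}\le(1+\epsilon)\frac{|J|+1}{P_0}. \label{eq:rate}
\end{align}
Indeed, the $z_{ij}$ are bounded, so (\ref{eq:rate}) is automatic once $|J|$ exceeds a constant. The expected number of smaller sets is $e^{o(n)}$. For each of them, the left side exceeds $(1+\epsilon)\zeta_{|J|}$ with exponentially small probability, by Hoeffding's inequality.

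Let $P'$ and $L'$ be $P_0$ and $L_0$ multiplied by $(1-\epsilon)/(1+\epsilon)$. By Lemma~\ref{lem:typical}, with probability $1-o(1)$, every update in (\ref{eq:Q}) satisfies
\begin{align}
\frac1n\sum_{i=1}^nz_{ij}a_{ij}\ge1-\epsilon,\qquad L_j\ge L', \label{eq:need}
\end{align}
where $a_{ij}=0$ for $i\notin I_j$.

Let $\mathcal J=\{j:L_j<P'\}$, and let $J(t)$ consist of those $j\in\mathcal J$ with $g_j\le t<g_j+L_j$. A worker serves one update at a time. Hence, integrating (\ref{eq:rate}) with $J=J(t)$ over $[g_0,g_0+T+M]$ gives
\begin{align}
(1-\epsilon)|\mathcal J|\le\frac1n\sum_{j\in\mathcal J}\sum_{i=1}^nz_{ij}a_{ij}\le\frac{1+\epsilon}{P_0}\Big(\sum_{j\in\mathcal J}L_j+T+M\Big).
\end{align}
Equivalently, $\sum_{j\in\mathcal J}(P'-L_j)\le T+M$. Since $P'\le M$, (\ref{eq:Q}) now yields
\begin{align}
P'T-Q\le\frac12\sum_{j\in\mathcal J}(P'-L_j)^2\le\frac{P'-L'}2\,(T+M).
\end{align}
This is (\ref{eq:goal}) with $B=(L'+P')/2$. Letting $\epsilon\to0$ gives the bound $(L_0+P_0)/2$, and (\ref{eq:basic}) completes the proof.
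\end{Proof}

\subsection{Multi-Message Policies}

With many small tasks, worker $i$ returns results for update $j$ at speed $1/X_{ij}$. Let $\rho_m$ be the expected maximum of $m$ independent copies of $1/X$.

\begin{theorem}\label{thm:mm}
Under (\ref{eq:link}), for every $F$ with $X\ge c>0$,
\begin{align}
\frac1{2\rho_1}+\min_{m\ge1}\frac{m+1}{2\rho_m}-o(1)\le\Delta^*_{mm}\le\min_{m\ge1}\frac{2m+1}{2\rho_m}+o(1). \label{eq:mm}
\end{align}
If $\rho_2\le\frac32\rho_1$, then
\begin{align}
\lim_{n\to\infty}\Delta^*_{mm}=\frac{3}{2E[1/X]}. \label{eq:mmexact}
\end{align}
This condition holds for shifted exponential times with $\mu c\ge0.1$.
\end{theorem}

\begin{Proof}
For the lower bound, repeat the proof of Theorem~\ref{thm:sm} with $z_{ij}=1/X_{ij}\le1/c$ and $L_0=1/\rho_1$. Now $a_{ij}$ is the total service that worker $i$ gives to update $j$ before it is decoded, and $\zeta_m=\rho_m$. The inequalities $\rho_m\le m\rho_1$ and $\rho_1\ge1/S$ give $L_0\le P_0\le M$.

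It remains to check (\ref{eq:need}). Worker $i$ returns a total size of at most $z_{ij}a_{ij}$, so decoding requires $\frac1n\sum_iz_{ij}a_{ij}\ge1$. Also, $a_{ij}\le L_j$, and with probability $1-o(1)$ we have $\frac1n\sum_iz_{ij}\le(1+\epsilon)\rho_1$ throughout the window. Hence, $L_j\ge L'$.

For the upper bound, fix $m$ and a small $\delta>0$, and use MDS coded tasks of size $\delta^2$. Admit the newest packet every $\delta+\tau$ time units. Each worker first tries one task of this update for $\delta$ time units, and so learns $V=X^{-1}\mathbf 1\{X\le1/\delta\}$. For the next $\tau$ time units, it serves the update with the largest $V$ among the last $m$ admitted, breaking ties at random. It thereby returns a total size of at least $\tau V-\delta^2$.

By symmetry, during its $m$ periods an update receives from each worker a mean size of at least $\tau E[\max\{V_1,\dots,V_m\}]-m\delta^2$. Choose $\tau$ so that this is slightly larger than $1$. The contributions are bounded and independent across workers, so the frame argument of Lemma~\ref{lem:scheme} gives the limiting age bound $(m+\frac12)(\delta+\tau)$. As $\delta\to0$, we can let $\tau\to1/\rho_m$.

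Since $\max_jy_j\le y_1+\sum_{j\ge2}(y_j-y_1)^+$, we have $\rho_m\le\rho_1+(m-1)(\rho_2-\rho_1)$. If $\rho_2\le\frac32\rho_1$, this is at most $(m+1)\rho_1/2$, and the two sides of (\ref{eq:mm}) agree.

For shifted exponential times, $\rho_m=m\mu e^{m\mu c}E_1(m\mu c)$, where $E_1$ is the exponential integral. The ratio $\rho_2/\rho_1$ is the mean of $2e^{-y}$ under the density proportional to $e^{-y}/(\mu c+y)$ on $y>0$. This density increases in likelihood ratio order with $\mu c$, so the ratio decreases. At $\mu c=0.1$, the values $E_1(0.1)=1.8229\ldots$ and $E_1(0.2)=1.2226\ldots$ give $\rho_2/\rho_1<1.49$.
\end{Proof}

The limit (\ref{eq:mmexact}) is approached with $m=1$, that is, by an MM-MDS coded scheme with a large number $\ell$ of tasks per worker. The gain from increasing $\ell$ saturates, so the $O(1/(\ell n))$ term in \cite[Theorem~4]{Buyukates19} should be read with $\ell$ fixed.

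\section{Optimizing Age versus Optimizing Computation Time}\label{sec:opt}

We now compare the sequential scheme, whose code minimizes the computation time, with the best in-order policy. The loss is small for every distribution.

\begin{theorem}\label{thm:universal}
Under (\ref{eq:link}), for every $F$ with $X\ge c>0$,
\begin{align}
\limsup_{n\to\infty}\frac{3S/2}{\Delta^*_{in}}\le\frac{18}{17}.
\end{align}
For some such $F$, the limit inferior of this ratio is at least $75/71$.
\end{theorem}

\begin{Proof}
The first claim follows from Theorem~\ref{thm:main} and (\ref{eq:basic}). For the second, let $X=\max\{U,1/2\}$, so that $S=1$. With $\theta=1$, we have $\Gamma(v)=v/3-v^2/2$ for $v\le1/2$. For $\omega=2/5$, this gives $\gamma=\min\{\Gamma(2/7),\Gamma(2/5)\}=4/75$. Apply Lemma~\ref{lem:scheme}.
\end{Proof}

We next determine when there is no loss at all. We say that $F$ has a \emph{regular tail} if two conditions hold. First, on an open half-line containing $[\theta^*,\infty)$, we have $F<1$ and $F$ has a continuous density $f$. Second, the hazard rate $f/\bar F$ is nonincreasing on $[\theta^*,\infty)$.

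\begin{theorem}\label{thm:law}
Assume (\ref{eq:link}), $X\ge c>0$ and a regular tail. Then $\Delta^*_{in}\to3S/2$ if and only if $\alpha^*\le2/3$. If $\alpha^*\le1/2$, then also $\Delta^*_{sm}\to3S/2$.
\end{theorem}

\begin{Proof}
We claim that $S_p=S$ whenever $\alpha^*\le1-p$. For $\theta\le\theta^*$, (\ref{eq:phi}) gives $\phi_p(\theta)=\theta\ge SF(\theta)$. Since $\theta^*$ minimizes $\theta/F(\theta)$, we have $f(\theta^*)=1/S$. For $x\ge\theta^*$, the hazard rate condition therefore gives
\begin{align}
Sf(x)\le\frac{\bar F(x)}{1-\alpha^*}\le\min\Big\{1,\frac{\bar F(x)}p\Big\}.
\end{align}
Integrating, $\phi_p(\theta)\ge\theta^*+S(F(\theta)-\alpha^*)=SF(\theta)$ for $\theta\ge\theta^*$. This proves the claim. The two optimality statements follow from Theorem~\ref{thm:main} with $p=1/3$ and Theorem~\ref{thm:sm} with $p=1/2$.

If $\alpha^*>2/3$, take $\theta=\theta^*$. By continuity, the integrand in (\ref{eq:Gamma}) is positive near $0$. Thus, $\gamma>0$ for small $\omega>0$, and Lemma~\ref{lem:scheme} gives $\limsup_n\Delta^*_{in}<3S/2$.
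\end{Proof}

A first order calculation explains the threshold. Overlapping consecutive updates by a short time $\delta$ at a fixed latency lowers the age by $\delta/2$. However, a fraction $1-\alpha^*$ of the workers then start late. This adds $(1-\alpha^*)\delta$ to the latency and $\frac32(1-\alpha^*)\delta$ to the age. The two effects balance at $\alpha^*=2/3$.

For Pareto times with $\bar F(x)=(c/x)^a$, the tail is regular and $\alpha^*=a/(a+1)$. Hence, the sequential scheme is asymptotically optimal among in-order policies exactly when $a\le2$, that is, exactly when $X$ has an infinite second moment.

For shifted exponential times, the tail is again regular. As in \cite{Lee18},
\begin{align}
\mu S=\frac1{1-\alpha^*}=-W_{-1}\big(-e^{-\mu c-1}\big),
\end{align}
where $W_{-1}$ denotes the lower real branch of the Lambert function. Hence, the code selected in \cite{Buyukates19}, used sequentially, is asymptotically optimal among in-order policies if and only if
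\begin{align}
\mu c\le2-\log3\approx0.901.
\end{align}
For $\mu c\le1-\log2\approx0.307$, it is asymptotically optimal among all single-message policies.

For $\mu c>2-\log3$, the objective in (\ref{eq:A}) is decreasing as long as $F(\theta)\le2/3$. Writing $y=1/\bar F(\theta)$, we get
\begin{align}
\mu A=\min_{y\ge3}\frac{\frac32\mu c+\log y+\frac12(1+\log3-3/y)}{1-1/y}.
\end{align}
The minimizer solves $y-\log y=\frac32\mu c+\frac12\log3$, and the minimum is $y+3/2$. Thus,
\begin{align}
\mu A=\frac32-W_{-1}\Big(-\frac{e^{-3\mu c/2}}{\sqrt3}\Big). \label{eq:Aexp}
\end{align}
The corresponding overlapped scheme lets a fraction $\alpha_A=F(\theta)=1-1/y$ of the tasks finish. In the same range, $S_{1/3}=c+(1+\log3)/\mu$.

\section{Numerical Results}

Table~\ref{tab:values} evaluates the large $n$ formulas for shifted exponential times with $\mu=1$. The lower bound is that of (\ref{eq:main}). The overlapped scheme is evaluated through (\ref{eq:scheme}), with $\theta$ and $\omega$ chosen as in the proof of Theorem~\ref{thm:main}.

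The first two rows use the runtime parameters of the single-message examples in \cite{Buyukates19}. They lie on opposite sides of the threshold, although the gain at $\mu c=1$ is very small. In the last two rows, overlapping lowers the age by about $1.4\%$ and $2.1\%$, and it does so with less redundancy than the latency-optimal code.

\begin{table}[h]
\centering
\caption{Code rates and limiting ages (in units of $1/n$) for shifted exponential times with $\mu=1$.}
\label{tab:values}
\begin{tabular}{c|cc|cccc|c}
\hline
$c$ & $\alpha^*$ & $\alpha_A$ & Lower bound & $A$ & Overlapped & Sequential & Multi-message\\
\hline
0.5 & 0.576 & 0.576 & 3.537 & 3.537 & 3.537 & 3.537 & 1.625\\
1 & 0.682 & 0.689 & 4.695 & 4.718 & 4.718 & 4.719 & 2.515\\
3 & 0.826 & 0.857 & 8.450 & 8.494 & 8.499 & 8.624 & 5.723\\
10 & 0.927 & 0.946 & 19.861 & 19.965 & 19.978 & 20.416 & 16.382\\
\hline
\end{tabular}
\end{table}

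\section{Conclusions}

We proved converse bounds for the age of distributed computation with many workers and a fast link. For in-order policies, they determine the minimum age to within $1\%$ for every runtime distribution bounded away from zero. They also show that the sequential scheme with the latency-optimal code always loses less than $6\%$, and that under a regular tail it loses nothing exactly when the code rate is at most $2/3$. For unrestricted multi-message policies, we found the exact limit when $\rho_2\le\frac32\rho_1$.

We did not obtain the exact in-order limit above the threshold, or the exact multi-message limit when $\rho_2>\frac32\rho_1$. For regular tails with $1/2<\alpha^*\le2/3$, we do not know whether out-of-order service helps. Links with $\lambda$ of order $n$, and tasks that mix several updates, are also left open.

\begin{thebibliography}{99}

\bibitem{Kaul12}
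S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.

\bibitem{Yates21}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE Journal on Selected Areas in Communications}, 39(5):1183--1210, 2021.

\bibitem{Sun17}
Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff. Update or wait: How to keep your data fresh. \emph{IEEE Transactions on Information Theory}, 63(11):7492--7508, 2017.

\bibitem{Lee18}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran. Speeding up distributed machine learning using codes. \emph{IEEE Transactions on Information Theory}, 64(3):1514--1529, 2018.

\bibitem{Reisizadeh17}
A.~Reisizadeh, S.~Prakash, R.~Pedarsani, and A.~S. Avestimehr. Coded computation over heterogeneous clusters. arXiv:1701.05973.

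\bibitem{Ozfatura19}
E.~Ozfatura, D.~G\"und\"uz, and S.~Ulukus. Speeding up distributed gradient descent by utilizing non-persistent stragglers. In \emph{IEEE ISIT}, 2019.

\bibitem{Mallick19}
A.~Mallick, M.~Chaudhari, U.~Sheth, G.~Palanikumar, and G.~Joshi. Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 3(3), 2019.

\bibitem{Buyukates19}
B.~Buyukates and S.~Ulukus. Timely distributed computation with stragglers. arXiv:1910.03564, October 2019.

\bibitem{Joshi12}
G.~Joshi, Y.~Liu, and E.~Soljanin. Coding for fast content download. arXiv:1210.3012.

\bibitem{Zubeldia19}
M.~Zubeldia. Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns. arXiv:1910.09602.

\bibitem{Yang19}
C.-S. Yang, R.~Pedarsani, and A.~S. Avestimehr. Timely-throughput optimal coded computing over cloud networks. arXiv:1904.05522.

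\bibitem{Chiariotti23}
F.~Chiariotti, B.~Soret, and P.~Popovski. On the role of preemption for timing metrics in coded multipath communication. arXiv:2302.07562.

\bibitem{Banerjee26}
S.~Banerjee and S.~Ulukus. Information freshness with multi-channel rateless codes. arXiv:2612.47076.

\bibitem{Rockafellar00}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\end{document}
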